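# Identification under Network Uncertainty through Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a linear spatial autoregressive model in which only a bounded-degree graph of candidate peers is known. The nonnegative, row-normalized interaction matrix is otherwise arbitrary. The covariates are fixed and bounded, and may consist of an intercept alone. The errors are IID, with finite variance and an unknown positive continuous density. Suppose that the candidate graph can be cut into bounded pieces by deleting an arbitrarily small fraction of the units, as in clustered, planar and lattice designs. We prove that the true autoregressive parameter is identified from one cross-section unless the log density of the errors is a polynomial. Among densities whose logarithm is $o(u^4)$ in the tails, identification in all such designs holds if and only if the errors are non-Gaussian. On an arbitrary bounded-degree graph, it suffices that the density is not real analytic. In both cases, given a compact class containing the density, a GMM estimator that adjusts the network without any penalty is consistent, uniformly over the true interaction matrix.

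## 1 Introduction

Every estimate of a social interaction effect rests on a statement of who influences whom, and that statement is seldom reliable. Reported friendships are incomplete, and spatial weights are largely a matter of convention. What a researcher can usually defend is a list of candidates, such as the classmates of a student or the counties near a given county. Which candidates matter, and how much, is unknown.

Existing methods replace the missing links with other information. Blume et al. (2015) and de Paula et al. (2025) work from the reduced-form matrix, which requires rep\-eated observations of the same network. Lewbel et al. (2023) use many small networks, exogenous covariates and exclusion restrictions. Boucher and Houndetoungan (2025) need an estimable distribution of the network. Lewbel et al. (2024, 2026) treat link errors that are rare or random. Hayes and Levin (2026) use low-rank structure, and Niu and Xu (2026) use a parametric model for the weights. Boot and Juodis (2026) leave the network unrestricted, but their aim is to test for the absence of peer effects in a panel.

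Hoshino (2026) asks what can be done without such information. His spatial autoregressive (SAR) model has fixed covariates, IID errors, and arbitrary network errors within a bounded uncertainty set. His network-adjusted GMM (NA-GMM) estimator changes the observed network to improve the moment fit. A penalty on the change is needed, because otherwise the linear moments can be fitted at almost any parameter value. The estimator converges to a pseudo-true value. This leaves a prior question open: **do the data in this model determine the true interaction effect at all?**

We show that they typically do. Assume that the weights are nonnegative and row-normalized, that the error density is positive and continuous, and that the uncertainty graph has small separators. Then the true effect is identified and consistently estimable unless the log density of the errors is a polynomial. Student, logistic, Laplace, Gumbel and non-Gaussian normal-mixture errors with finite variance are all covered, and the researcher need not know which applies. With Gaussian errors, identification can fail under arbitrarily small network errors. The result uses no observed link, no instrument and no panel. The network may depend on the covariates in any way.

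The conclusion parallels Reiersøl's (1950) theorem that non-normality identifies a regression slope when the regressor is mismeasured. It is also related to the theorem of Darmois (1953) and Skitovich (1953), which underlies independent component analysis (Comon, 1994), cyclic non-Gaussian structural models (Lacerda et al., 2008) and non-Gaussian structural VARs (Lanne et al., 2017). Those applications observe one coefficient matrix many times. Here every unit brings its own unknown row and is observed once. The data reveal only mixtures over these incidental parameters, in the sense of Kiefer and Wolfowitz (1956), and mixing destroys the factorization on which the Darmois–Skitovich argument relies. Masten (2018) studies mixtures of simultaneous equation systems, using instruments that are independent of the coefficients.

Our argument starts from outcome configurations in which all candidates of a unit have the same outcome. At such a configuration, the unit's weights are irrelevant. These configurations play a role similar to that of the stayers in Graham and Powell (2012). They do not remove the feedback from the unit to its neighbors, and separating that feedback from the unit's own equation is the main task. We use local limits of graphs (Benjamini and Schramm, 2001) and regularity methods for functional equations (Kuczma et al., 1990; Járai, 2005).

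**Paper Outline.**

Section 2 presents the model and the estimator. Section 3 states the identification theorem and the Gaussian counterexample. Section 4 establishes consistency. Section 5 concludes and lists what remains open. All proofs are in the Appendix.

**Notation.**

Let $[n]=\{1,\dots,n\}$. We write $\mathbf 1$ for a vector of ones, $e_i$ for a coordinate vector, $G_l$ for row $l$ of a matrix $G$, and $\mathrm i$ for the imaginary unit. The letter $C$ denotes a finite constant that may change between occurrences. Limits are taken along any sequence of sample sizes tending to infinity.

## 2 Unpenalized Network-Adjusted GMM Estimator

### 2.1 Setup

The outcomes follow the SAR model

$$
Y_i=\alpha_0\sum_{j\ne i}G_{ij}Y_j+X_i^\top\beta_0+\varepsilon_i,\qquad i\in[n]. \tag{2.1}
$$

The researcher observes $(Y_i,X_i)$ and a nonempty candidate set $\mathcal U(i)\subset[n]\setminus\{i\}$. This set contains every unit that may influence $i$, including any link known to exist. The *uncertainty graph* joins $i$ and $j$, written $i\sim j$, if $j\in\mathcal U(i)$ or $i\in\mathcal U(j)$. Let $N_r(i)$ be the set of units within distance $r$ of $i$ in this graph.

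**Assumption 2.1 (Network).** The degrees of the uncertainty graph are at most $\Delta<\infty$. The matrix $\boldsymbol G_n=(G_{ij})$ is non-random and belongs to

$$
\mathcal G_n:=\{G:\ G_{ij}\ge0,\ \ G\mathbf 1=\mathbf 1,\ \ G_{ij}=0\text{ for }j\notin\mathcal U(i)\}.
$$

**Assumption 2.2 (Covariates and parameters).** The $X_i$ are non-stochastic and lie in a fixed compact subset of $\mathbb R^d$. The parameter $\theta_0=(\alpha_0,\beta_0)$ lies in a compact set $\Theta$ on which $|\alpha|\le\bar\alpha<1$.

**Assumption 2.3 (Errors).** The $\varepsilon_i$ are IID with density $f_0\in\mathcal F$. The class $\mathcal F$ consists of positive continuous densities on $\mathbb R$ with mean zero and uniformly bounded variances. It is compact under locally uniform convergence.

**Assumption 2.4 (Small separators).** For every $\epsilon>0$ there is $k<\infty$ such that, for all large $n$, one can delete at most $\epsilon n$ units so that every remaining component of the uncertainty graph has at most $k$ units.

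The analysis is conditional on the covariates and the network. Links may therefore be selected on covariates, but not on the errors. Compactness of $\mathcal F$ is a restriction only for estimation: to compare two given densities, let $\mathcal F$ consist of those two. Assumption 2.4 is known in graph theory as hyperfiniteness. It allows a single connected network.

**Example 2.1 (Clustered and spatial designs).** Assumption 2.4 holds for clusters of bounded size. It holds for units on a lattice whose candidates lie within a fixed distance, as one sees by deleting widely spaced strips. It also holds for planar graphs, where deleting $O(n/\sqrt k)$ vertices leaves components of size at most $k$ (Lipton and Tarjan, 1980).

### 2.2 The estimator

Number the units of $N_r(i)$ by their distance from $i$, breaking ties by index. The *pattern* of $N_r(i)$ is the candidate relation among the renumbered units. There are finitely many patterns for each $r$. Let $j=1,2,\dots$ enumerate all choices of a radius $r$, a pattern $\tau$, and rational vectors $v,\omega$ of matching dimensions. Define

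$$
\bar\psi_{n,j}:=\frac1n\sum_{i\in[n]}1\{N_r(i)\text{ has pattern }\tau\}\exp\!\big(\mathrm i\,v^\top\mathrm{vec}(X_{N_r(i)})+\mathrm i\,\omega^\top Y_{N_r(i)}\big).
$$

A *structure* is a triple $\vartheta=(\theta,f,G)\in\Theta\times\mathcal F\times\mathcal G_n$. Let $m_{n,j}(\vartheta)$ be the expectation of $\bar\psi_{n,j}$ under $\vartheta$. It is explicit in terms of $(I-\alpha G)^{-1}$ and the characteristic function of $f$. The estimator $\hat\vartheta_n=(\hat\theta_n,\hat f_n,\hat G_n)$ is any measurable minimizer of

$$
Q_n(\vartheta):=\sum_{j\ge1}2^{-j}\,|\bar\psi_{n,j}-m_{n,j}(\vartheta)|^2 \tag{2.2}
$$

over $\Theta\times\mathcal F\times\mathcal G_n$. A minimizer exists by continuity and compactness.

As in NA-GMM, the network is chosen to fit the moments, and $\hat G_n$ is not meant to recover $\boldsymbol G_n$. Here, however, the adjustment is free, and the moments describe the whole distribution of outcomes in a neighborhood.

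## 3 Identification in SAR Models

### 3.1 Identification under arbitrary network errors

**Theorem 3.1 (Identification).** Suppose that Assumptions 2.1–2.3 hold. Consider two sequences of structures $\vartheta_n=(\theta_n,f_n,G_n)$ and $\tilde\vartheta_n=(\tilde\theta_n,\tilde f_n,\tilde G_n)$ for the same candidate sets and covariates. Suppose that $(\theta_n,f_n)\to(\theta,f)$, $(\tilde\theta_n,\tilde f_n)\to(\tilde\theta,\tilde f)$, and

$$
m_{n,j}(\vartheta_n)-m_{n,j}(\tilde\vartheta_n)\to0\quad\text{for every }j. \tag{3.1}
$$

If $\alpha\ne\tilde\alpha$, then:

1. $f$ and $\tilde f$ are real analytic on $\mathbb R$;
2. if Assumption 2.4 also holds, $\log f$ and $\log\tilde f$ are polynomials.

Condition (3.1) holds when the two structures generate the same distribution of outcomes. It is much weaker than that, since it involves only neighborhood averages that can be learned from one realization.

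To see the mechanism, set all outcomes near unit $i$ equal to $c$, and then move $Y_i$ by $t$. In the joint density, the factor of unit $i$ is $f((1-\alpha)c+t-X_i^\top\beta)$ for every network. The factor of a neighbor $l$ is $f((1-\alpha)c-\alpha G_{li}t-X_l^\top\beta)$. The first factor varies along a direction in the $(c,t)$ plane that depends only on $\alpha$, and no neighbor's factor shares this direction. If two values of $\alpha$ fit the data, a function of one direction must be reproduced by mixtures of products of functions of other directions.

The proof shows that this forces $f$ to be analytic. Under Assumption 2.4, it further forces $f$ to extend to an entire function with no zeros and of finite order.

**Example 3.1 (A network-free restriction).** Let $f_0$ be the equal mixture of $N(-\mu,1)$ and $N(\mu,1)$, with $\mu>0$. It is proportional to $e^{-u^2/2}\cosh(\mu u)$, which vanishes at $\mathrm i\pi/(2\mu)$. For every network, the analytic continuation of the outcome density therefore vanishes when

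$$
y_j=c\ \text{ for all }j\in\mathcal U(i),\qquad y_i=\alpha_0c+X_i^\top\beta_0+\mathrm i\pi/(2\mu).
$$

The difficulty is that averaging complex values over unknown networks might create the same zeros at a false $\alpha$. Lemma A.4 rules this out, and is the only place where Assumption 2.4 is used.

### 3.2 Gaussian errors

**Proposition 3.1.** Suppose that the units form clusters of size $k\ge3$, and that each $\mathcal U(i)$ consists of the other cluster members. Suppose that each covariate value occurring in a cluster is shared by at least three of its members, as when $X_i=1$. Let the true weights be equal, let $0<|\alpha_0|<1$, and let the errors be IID $N(0,\sigma^2)$.

For every sufficiently small $s>0$, there is $\tilde G\in\mathcal G_n$ that generates exactly the same distribution of outcomes with Gaussian errors and

$$
\tilde\alpha=\frac{\alpha_0-s}{1-s},\qquad \tilde\beta=\frac{\beta_0}{1-s},\qquad \tilde\sigma=\frac{\sigma}{1-s}.
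$$

Moreover, $\max_{i,j}|\tilde G_{ij}-G_{ij}|\to0$ as $s\to0$, uniformly in $n$.

**Corollary 3.1.** Let $f_0$ be a positive continuous density with mean zero and finite variance, and suppose that $u^{-4}\log f_0(u)\to0$ as $|u|\to\infty$. The following are equivalent.

1. In every design satisfying Assumptions 2.1–2.4 with true density $f_0$, any $(\tilde\theta,\tilde f)$ and $\tilde G_n\in\mathcal G_n$ that generate the true distribution of outcomes for all $n$ have $\tilde\alpha=\alpha_0$.
2. The density $f_0$ is not Gaussian.

The corollary concerns identification in all designs. Particular designs may be identified with Gaussian errors as well.

**Remark 3.1 (Why the moments must change).** The construction in Proposition 3.1 preserves the mean and covariance matrix of the outcomes for any error law with finite variance. The population NA-GMM criterion of Hoshino (2026) depends on the outcome distribution only through these moments. Its minimizers are therefore the same under two structures with different $\alpha$, whatever the penalty.

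## 4 Asymptotic Properties of the Estimator

Consistency for $\alpha_0$ requires no variation in the covariates. For $\beta_0$, we use the following condition.

**Assumption 4.1.** There is a basis $\xi_1,\dots,\xi_d$ of $\mathbb R^d$ such that, for every $j\in[d]$, $r\ge1$ and $\eta>0$,

$$
\liminf_{n\to\infty}\frac1n\#\{i:\ \|X_l-\xi_j\|\le\eta\text{ for all }l\in N_r(i)\}>0.
$$

This holds almost surely if the covariates are IID draws, independent of the uncertainty graph, from a bounded distribution whose support spans $\mathbb R^d$. The true network may still be chosen after the covariates are drawn.

**Theorem 4.1 (Consistency for the true value).** Suppose that Assumptions 2.1–2.3 hold, together with one of the following:

- Assumption 2.4 holds and $\log f_0$ is not a polynomial;
- $f_0$ is not real analytic on $\mathbb R$.

Then, for every $\epsilon>0$,

$$
\sup_{\boldsymbol G_n\in\mathcal G_n}\Pr\big(|\hat\alpha_n-\alpha_0|>\epsilon\big)\to0.
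$$

If Assumption 4.1 also holds, the same is true with $\|\hat\beta_n-\beta_0\|$ in place of $|\hat\alpha_n-\alpha_0|$.

The class $\mathcal F$ may contain Gaussian densities; only the true density is restricted. No distribution of networks is assumed, and the empirical distribution of the weights need not converge.

## 5 Conclusion

In a row-normalized SAR model with bounded candidate degrees and small separators, IID errors with a positive continuous density identify the interaction effect unless their log density is a polynomial. The number of unknown weights may be proportional to the sample size, and none of them has to be recovered.

Several questions remain open. We have not settled polynomial log densities of degree four or more, or analytic densities on graphs without small separators. We obtain no convergence rate or confidence interval. The criterion (2.2) establishes estimability, and we make no claim about its computational cost or finite-sample accuracy. Finally, as in the SAR analysis of Hoshino (2026), the model excludes common shocks and contextual effects.

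# Appendix

## A Technical Appendix

### A.1 Proof of Theorem 3.1

A tilde marks objects that belong to the second structure. Put

$$
b:=\frac1{1-\alpha},\qquad \tilde b:=\frac1{1-\tilde\alpha},\qquad a:=\max\{1,|1-b|,|1-\tilde b|\}.
$$

Then $b,\tilde b>1/2$ and $b\ne\tilde b$.

Draw a root $o$ uniformly from $[n]$, and write $N_r=N_r(o)$. Consider the joint law of the pattern of $N_r$, the covariates and outcomes on $N_r$, and the rows of the interaction matrix indexed by $N_{r-1}$. The absolute row sums of $(I-\alpha_nG_n)^{-1}$ are at most $1/(1-\bar\alpha)$, so

$$
\mathbb E\,Y_l^2\le C. \tag{A.1}
$$

These laws are therefore tight. Pass to a subsequence along which they converge for every $r$ and for both structures. By (3.1) and continuity of characteristic functions, the two limits agree once the rows are integrated out.

A *configuration* is a pattern together with covariate values $(x_l)$. Call it *supported* if it lies in the support of the limit law. Let $\mathcal X_0$ be the support of the limit law of $X_o$.

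By compactness, every $\xi\in\mathcal X_0$ is the root covariate of a supported configuration of any given radius. Conversely, every covariate in a supported configuration lies in $\mathcal X_0$. Indeed, a closed ball disjoint from $\mathcal X_0$ contains the covariates of $o(n)$ units, and only $o(n)$ roots are within distance $r$ of those units.

For a base point $c_*\in\mathbb R$, define

$$
F_\xi(u):=\frac{f\big((1-\alpha)(c_*+u)-\xi^\top\beta\big)}{f\big((1-\alpha)c_*-\xi^\top\beta\big)},\qquad \mathcal E:=\{F_\xi,\tilde F_\xi:\ \xi\in\mathcal X_0\}.
$$

Every member of $\mathcal E$ equals one at zero.

**Lemma A.1 (Local identity).** Fix $c_*$ and a supported configuration of radius $r\ge2$. There are probability measures $\nu,\tilde\nu$ on the admissible rows such that, for every real $z$ vanishing outside $N_{r-2}$,

$$
\int\prod_{l\in N_{r-1}}F_{x_l}\big(bz_l+(1-b)G_lz\big)\,d\nu(G)
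=\int\prod_{l\in N_{r-1}}\tilde F_{x_l}\big(\tilde bz_l+(1-\tilde b)G_lz\big)\,d\tilde\nu(G). \tag{A.2}
$$

*Proof.* Fix the pattern. Let $S=N_{r-2}$, let $w$ be the outcomes on $N_r\setminus S$, and put

$$
\Pi(y_S,w,x,G):=\prod_{l\in N_{r-1}}f(y_l-\alpha G_ly-x_l^\top\beta).
$$

In the finite sample, the density of all outcomes is a constant times the product of such factors over $l\in[n]$, evaluated at $(\theta_n,f_n)$. The factors with $l\notin N_{r-1}$ do not involve $y_S$. Hence the finite-sample law, divided by its version of $\Pi$, is the product of Lebesgue measure in $y_S$ and a measure in $(w,x,G)$.

This property can be tested with compactly supported continuous functions, and the finite-sample versions of $1/\Pi$ converge locally uniformly. The limit law therefore has the form $\Pi\,dy_S\,\Lambda(dw,dx,dG)$.

For almost every $(w,x)$, the conditional density of $y_S$ is thus $\int\Pi\,d\Lambda_{w,x}(G)$, where $\Lambda_{w,x}$ is a finite nonzero measure. This density is continuous, so it equals its tilde counterpart for all $y_S$. Divide both by their value at $y_S=c_*\mathbf 1$. We obtain equality between an average of

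$$
\Pi(c_*\mathbf 1+z,w,x,G)\big/\Pi(c_*\mathbf 1,w,x,G)
$$

under a probability measure on $G$ and the analogous average for the second structure.

The same representation at radius $r+2$ shows that the outcomes on $N_r$ have a positive density given the covariates. For a supported $x$, the pair $(c_*\mathbf 1,x)$ is therefore a limit of pairs $(w,x')$ at which the equality holds. Take weak limits of the two probability measures on the compact set of rows. Since rows sum to one, the ratio tends to the product in (A.2). ∎

We apply (A.2) to the following vectors. Let $\phi$ take values in $[0,1]$, change by at most $1/L$ along each edge, and equal one on $N_2(i)$. For $z=c\phi+te_i$, the argument of the factor of unit $l$ is

$$
\begin{cases}
c+bt,& l=i,\\
c+\lambda_lt,\quad \lambda_l:=(1-b)G_{li}\in[-a,1/2],& l\sim i,\\
\mu_lc,\quad \mu_l:=b\phi_l+(1-b)G_l\phi,\quad |\mu_l|\le1+a/L,&\text{otherwise.}
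\end{cases}\tag{A.3}
$$

The same bounds hold for the second structure.

Take $i=o$ and $L=\lceil4a^2\rceil$, and let $\phi$ decrease linearly to zero with the distance beyond $N_2$. For every $c_*$ and $\xi\in\mathcal X_0$, we obtain

$$
F_\xi(c+bt)\,\Psi(c,t)=\tilde F_\xi(c+\tilde bt)\,\tilde\Psi(c,t),\qquad (c,t)\in\mathbb R^2. \tag{A.4}
$$

Here $\Psi$ is the $\nu$-average of the product of the factors with $l\ne o$. The number of factors is bounded uniformly in $\xi$ and $c_*$.

**Lemma A.2 (Smoothness).** The densities $f$ and $\tilde f$ are infinitely differentiable.

*Proof.* Let $\ell_\xi(u):=\log f((1-\alpha)u-\xi^\top\beta)$, and let $\ell$ range over all $\ell_\xi$ and $\tilde\ell_\xi$ with $\xi\in\mathcal X_0$. Suppose that $\log f$ and $\log\tilde f$ have locally bounded weak derivatives up to order $s$. This holds for $s=0$. We prove it for $s+1$. Define

$$
\Omega(\rho,h):=\sup_\ell\ \sup_{|h'|\le h}\ \operatorname*{ess\,sup}_{|u|\le\rho}|\ell^{(s)}(u+h')-\ell^{(s)}(u)|,
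$$

$$
V_\ell^\kappa(c,t):=\kappa^s\big\{\ell^{(s)}(c_*+c+\kappa(t+h))-\ell^{(s)}(c_*+c+\kappa t)\big\},
$$

with $V^0_\ell:=0$. The bounds below are uniform in $\xi$ and for $c_*$ and $\rho$ in bounded sets.

Take logarithms in (A.4), differentiate $s$ times in $t$, and take the increment from $t$ to $t+h$. For $|h|\le C\delta$ and almost every $(c,t)$ with $|c|,|t|\le C\delta$,

$$
V^b_{\ell_\xi}-V^{\tilde b}_{\tilde\ell_\xi}
=\int\sum_{l\sim o}V^{\tilde\lambda_l}_{\tilde\ell_{x_l}}\,\tilde\pi\,d\tilde\nu-\int\sum_{l\sim o}V^{\lambda_l}_{\ell_{x_l}}\,\pi\,d\nu+O(|h|), \tag{A.5}
$$

where the weights $\pi,\tilde\pi$ tend to one uniformly as $\delta\to0$.

To verify (A.5), write $\Psi=\int e^Zd\nu$. By continuity, $Z\to0$ uniformly as $\delta\to0$. For $s=0$, interpolate linearly between $Z(c,t)$ and $Z(c,t+h)$. Then $\pi$ is the average of $e^Z/\int e^Zd\nu$ along the interpolation. For $s\ge1$, put $\pi=e^Z/\Psi$. The derivative $\partial_t^s\log\Psi$ equals $\int(\partial_t^sZ)\pi\,d\nu$ plus terms involving only lower derivatives of $Z$. These terms and $\pi$ are Lipschitz in $t$, so their increments contribute $O(|h|)$.

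Replacing $\pi$ and $\tilde\pi$ by one in (A.5) causes an error of at most $o(1)\,\Omega(|c_*|+C\delta,|h|)$ as $\delta\to0$. Here an increment of length $C|h|$ is split into boundedly many increments of length at most $|h|$.

Now hold $c+bt=u$ fixed, with $|u|\le\delta$. Average over $t$ using $\chi_\delta(t)=\delta^{-1}\chi(t/\delta)$, where $\chi$ is a smooth probability density supported in $[-1,1]$. The first term of (A.5) does not depend on $t$. Every other slope $\kappa$ lies in $\{\tilde b\}\cup[-a,1/2]$ and is thus bounded away from $b$. A change of variables gives

$$
\int V^\kappa_\ell(u-bt,t)\chi_\delta(t)\,dt
=\kappa^s\!\int\ell^{(s)}(c_*+u+(\kappa-b)t)\Big\{\chi_\delta\Big(t-\frac{\kappa h}{\kappa-b}\Big)-\chi_\delta(t)\Big\}dt=O(|h|/\delta).
$$

This bounds the increments of $\ell_\xi^{(s)}$ almost everywhere near $c_*$. Holding $c+\tilde bt$ fixed bounds those of $\tilde\ell_\xi^{(s)}$ in the same way. Cover $[-\rho,\rho]$ by such neighborhoods. For a sufficiently small $\delta_0$,

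$$
\Omega(\rho,h)\le\tfrac14\,\Omega(\rho+C\delta,h)+Ch/\delta,\qquad 0<h\le\delta\le\delta_0.
$$

Iterate with $\delta=2^{-j}\delta_0$, stopping at the first $J$ for which $2^{-J}\delta_0<h$. The radii stay bounded, and

$$
\Omega(\rho,h)\le\frac{Ch}{\delta_0}\sum_{j\ge0}2^{-j}+C4^{-J}=O(h).
$$

Thus $\ell^{(s)}$ has a locally Lipschitz version, which completes the induction. ∎

**Lemma A.3 (Analyticity).** Fix $c_*$. There are $K<\infty$ and $\kappa\in(0,1)$ such that every $F\in\mathcal E$ satisfies

$$
F(u)=A_F(u)/D_F(u),\qquad u\in\mathbb R. \tag{A.6}
$$

Each of $A_F$ and $D_F$ is an average of products $\prod_jF_j(\kappa_ju)$ of at most $K$ fixed members $F_j\in\mathcal E$, under a probability measure on the scalars $\kappa_j\in[-\kappa,\kappa]$. Moreover, all members of $\mathcal E$ extend holomorphically, without zeros, to a common disc around zero.

*Proof.* By symmetry, suppose that $b>\tilde b$. Restrict (A.4) to $(c,t)=(v,\tau v)$, where $\tau\in\{\tau_1,\tau_2\}:=\{1/(2a),1/a\}$. By (A.3), all arguments in $\Psi$ and $\tilde\Psi$ have modulus at most $(1+\tau/2)|v|$, and

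$$
1+\tau/2<1+\tilde b\tau<1+b\tau.
$$

Put $k_j:=(1+\tilde b\tau_j)/(1+b\tau_j)$, so that $k_2<k_1<1$.

The equation for $\tau_2$ expresses $F_\xi(u)$ in the form (A.6), with arguments of modulus at most $k_2|u|$. The equation for $\tau_1$ expresses $\tilde F_\xi(u)$ as $F_\xi(u/k_1)\Psi/\tilde\Psi$, where the arguments in $\Psi$ and $\tilde\Psi$ are uniform contractions of $u$. Substitute the first expression for $F_\xi(u/k_1)$. Its arguments have modulus at most $(k_2/k_1)|u|$. A product of averages is an average under the product measure, so (A.6) follows.

Write (A.6) as $\varphi=\mathcal T\varphi$, where $\varphi=(\log F)_{F\in\mathcal E}$. The operator $\mathcal T$ is well defined on real or complex families bounded by $1/(10K)$. For two such families $\varphi^1,\varphi^2$,

$$
\sup_F|(\mathcal T\varphi^1-\mathcal T\varphi^2)_F(u)|\le4K\sup_F\ \sup_{\kappa'\in[-\kappa,\kappa]}|(\varphi^1-\varphi^2)_F(\kappa'u)|.
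$$

Choose $s$ with $4K\kappa^s\le1/2$. Then $\mathcal T$ contracts by a factor of $1/2$ in the distance $\sup_{F,u}|(\varphi^1-\varphi^2)_F(u)|/|u|^s$, on an interval or a disc centered at zero.

Let $P$ be the family of Taylor polynomials of $\varphi$ of degree $s-1$. By Lemma A.2, their coefficients are uniformly bounded, and $\varphi-P=O(|u|^s)$ uniformly for real $u$ near zero. Hence $\mathcal TP-P$ vanishes to order $s$ at zero. It is also holomorphic and uniformly bounded on a small disc. The Schwarz lemma gives $|\mathcal TP-P|\le C_1|u|^s$ there.

On a sufficiently small disc, $\mathcal T$ is therefore a contraction of the set of holomorphic families within distance $2C_1$ of $P$. Its fixed point is at finite distance from $\varphi$ on the real interval, so the contraction inequality shows that the two coincide there. ∎

Since $c_*$ is arbitrary, Lemma A.3 proves part 1 of the theorem. From now on, fix $c_*=0$.

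**Lemma A.4 (No zeros or poles).** Under Assumption 2.4, every $F\in\mathcal E$ extends to an entire function without zeros.

*Proof.* *Step 1: a first zero or pole.* Let $R>0$ be the supremum of the radii of discs around zero on which all members of $\mathcal E$ are holomorphic and zero-free. Suppose that $R<\infty$. The functions $A_F,D_F$ are holomorphic on $|u|<R/\kappa$, and $D_F(0)=1$. Thus every $F$ is meromorphic on this larger disc.

Up to normalization and a fixed rescaling, the members of $\mathcal E$ are translates of $f$ or $\tilde f$ by a compact set of real shifts. They are therefore jointly continuous in $(\xi,u)$ for $|u|<R$ and uniformly bounded on smaller discs. By compactness and the definition of $R$, one of them has a zero or pole $u_0$ with $|u_0|=R$.

The rest of the proof is symmetric in the two structures, so suppose that this member is $F_\xi$. For $x\in\mathcal X_0$ near $\xi$, the function $F_x$ has the corresponding zero or pole at

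$$
u(x):=u_0+b(x-\xi)^\top\beta.
$$

*Step 2: positivity near $u_0$.* Fix a supported configuration of radius one with root covariate $\xi$. For a unit $i$ whose own and neighbors' covariates are close to this configuration, define

$$
t_i(c):=\frac{u(x_i)-c}{b},\qquad q_i(c,G):=\prod_{l\sim i}\frac{F_{x_l}(c+\lambda_lt_i(c))}{F_{x_l}(c)}.
$$

Define $\tilde q_i$ using $\tilde F$, $\tilde\lambda_l$ and the same $t_i(c)$.

At the fixed configuration, take $c=(1-\eta)u_0$ with $\eta>0$ small. Then

$$
c+\lambda t_i(c)=\{1-\eta(1-\lambda/b)\}u_0.
$$

For $\lambda\in[-a,1/2]$, the number $1-\lambda/b$ lies in a compact subset of $(0,\infty)$. These arguments therefore lie inside $|u|<R$. Let $m_l\in\mathbb Z$ be the order of $F_{x_l}$ at $u_0$. As $\eta\downarrow0$,

$$
q_i(c,G)\to\prod_{l\sim i}(1-\lambda_l/b)^{m_l}>0,
$$

uniformly over $\lambda_l\in[-a,1/2]$. The analogous statement holds for $\tilde q_i$. Also, $c+\tilde bt_i(c)\ne u_0$ because $\tilde b\ne b$. Hence $\tilde F_\xi(c+\tilde bt_i(c))$ is finite and nonzero for small $\eta$.

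Fix such an $\eta$. By continuity, there are a closed disc $\mathbb D\subset\{|c|<R\}$ of positive radius and a closed neighborhood $\mathcal N$ of the fixed configuration with the following properties. For $c\in\mathbb D$ and configurations in $\mathcal N$ with covariates in $\mathcal X_0$:

- $|c+\lambda t_i(c)|<R$ for all $\lambda\in[-a,1/2]$;
- $c+bt_i(c)$ and $c+\tilde bt_i(c)$ lie in $|u|<R/\kappa$;
- $\tilde F_{x_i}(c+\tilde bt_i(c))$ is finite and nonzero;
- $q_i$ and $\tilde q_i$ lie in a fixed compact subset of the open right half-plane.

The last property gives $\zeta>0$ and $\gamma\in(0,1)$ such that, for every $G$,

$$
|1-\zeta q_i|\le\gamma,\qquad|1-\zeta\tilde q_i|\le\gamma. \tag{A.7}
$$

Choose $R_1<R$ with $\mathbb D\subset\{|c|<R_1\}$, and a new integer $L$ with $R_1(1+a/L)<R$. Let $C_0\ge1$ bound all members of $\mathcal E$ on $|u|\le R_1(1+a/L)$. Let $p_0$ be the fraction of the area of $\{|c|<R_1\}$ occupied by $\mathbb D$. Put

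$$
K_0:=\frac{\log C_0}{p_0|\log\gamma|}.
$$

*Step 3: a set with a small boundary.* Call a unit *good* if its radius-one configuration lies in $\mathcal N$ after some renumbering of its neighbors. The fixed configuration is supported, so for some $p>0$ there are at least $pn$ good units for all large $n$.

Delete at most $\epsilon n$ units as in Assumption 2.4. For each remaining component $S$, put

$$
\phi_l:=\min\{1,\operatorname{dist}(l,[n]\setminus S)/L\},
$$

where distances refer to the original graph. Let $\partial S$ consist of the units $l$ within distance one of $S$ for which $\phi$ is not identically one on $N_1(l)$. Each such unit is within distance $L$ of a deleted unit and belongs to at most $\Delta+1$ of these sets. Hence $\sum_S|\partial S|\le C\epsilon n$, with $C$ depending only on $L$ and $\Delta$.

Among the good units $i\in S$ with $\phi=1$ on $N_2(i)$, choose a maximal set $I_S$ whose members are at pairwise distance at least three. Then

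$$
\sum_S|I_S|\ge\frac{(p-C\epsilon)n}{1+\Delta^2}.
$$

For small $\epsilon$, the sum $\sum_S(|I_S|-K_0|\partial S|)$ is at least a positive multiple of $n$. A non-vanishing fraction of the units therefore belong to components satisfying

$$
|I_S|>K_0|\partial S|. \tag{A.8}
$$

Components have at most $k$ units. Take $r=k+2$. The existence of $S\subset N_{r-2}$ and $I_S$ with the preceding properties is a closed condition on configurations of radius $r$. It therefore has positive probability in the limit. Fix a supported configuration containing such sets $S$ and $I=I_S$, and take $\nu,\tilde\nu$ from Lemma A.1.

*Step 4: the contradiction.* For nonempty $J\subset I$, apply (A.2) to $z=c\phi+\sum_{i\in J}t_ie_i$. No equation involves two members of $I$, so the arguments are as in (A.3). The identity continues meromorphically to the convex open set on which

$$
|c|<R_1,\qquad |c+\lambda t_i|<R\ \ (\lambda\in[-a,1/2]),\qquad |c+bt_i|,\ |c+\tilde bt_i|<R/\kappa .
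$$

Let $W(c,G):=\prod_{l\in\partial S}F_{x_l}(\mu_lc)$. The left side of the identity is

$$
\prod_{l\in S\setminus\partial S}F_{x_l}(c)\ \prod_{i\in J}\frac{F_{x_i}(c+bt_i)}{F_{x_i}(c)}\ \int W\prod_{i\in J}q_i\,d\nu,
$$

with $q_i$ evaluated at $t_i$ in place of $t_i(c)$. The right side has the same form.

Fix $c\in\mathbb D$ and let $t_i\to t_i(c)$. Both integrals have finite limits, and the factors outside the right integral have finite nonzero limits. If $u_0$ is a zero, the left side tends to zero, so the right integral vanishes. If $u_0$ is a pole, the factors outside the left integral diverge, so the left integral vanishes.

Thus, for one of the two structures, whose tilde we drop if necessary,

$$
\int W\prod_{i\in J}q_i\,d\nu=0\qquad\text{for all }c\in\mathbb D\text{ and all nonempty }J\subset I.
$$

Define $H(c):=\int W\,d\nu$. It is holomorphic on $|c|<R_1$, with $H(0)=1$ and $|H|\le C_0^{|\partial S|}$. Expanding the product below and using (A.7) gives, on $\mathbb D$,

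$$
|H(c)|=\Big|\int W\prod_{i\in I}(1-\zeta q_i)\,d\nu\Big|\le C_0^{|\partial S|}\gamma^{|I|}.
$$

Since $\log|H|$ is subharmonic, its value at zero is at most its area average over $|c|<R_1$. Therefore

$$
0\le|\partial S|\log C_0+p_0|I|\log\gamma,
$$

which contradicts (A.8). Hence $R=\infty$. ∎

**Completion of the proof of Theorem 3.1.** Let

$$
T(\rho):=\sup_{F\in\mathcal E}\ \sup_{|u|\le\rho}\log|F(u)|.
$$

This is finite and nonnegative by Lemma A.4 and compactness of $\mathcal X_0$. Equation (A.6) now holds on $\mathbb C$.

On the circle $|u|=\rho/\kappa$, both $|A_F|$ and $|D_F|$ are at most $e^{KT(\rho)}$. Since $D_F(0)=1$, Jensen's formula shows that the circle average of $\log|D_F|$ is nonnegative. The average of its negative part is therefore at most $KT(\rho)$. Consequently, the average of the positive part of $\log|F|$ is at most $2KT(\rho)$.

The Poisson formula for the harmonic function $\log|F|$ gives

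$$
T(\rho/\sqrt\kappa)\le2K\,\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\,T(\rho).
$$

By iteration, $T$ grows at most polynomially. The Borel–Carathéodory inequality and Cauchy's estimates then show that each entire function $\log F$ is a polynomial. Since $f$ and $\tilde f$ are real analytic on $\mathbb R$, their logarithms are polynomials on the whole line. ∎

### A.2 Proofs of Proposition 3.1 and Corollary 3.1

**Proof of Proposition 3.1.** Consider one cluster and put $v:=1+\alpha_0/(k-1)>0$. Then

$$
A:=I-\alpha_0G=vI-\frac{\alpha_0}{k-1}\mathbf 1\mathbf 1^\top.
$$

Partition the cluster into classes with equal covariates. On a class of size $p\ge3$, rotate the plane spanned by $(\cos(2\pi j/p))_{j\le p}$ and $(\sin(2\pi j/p))_{j\le p}$ through an angle $\omega$, and fix its orthogonal complement. This rotation fixes $\mathbf 1$ and has constant diagonal $1-2(1-\cos\omega)/p$. For small $s$, choose a small $\omega$ that makes the diagonal equal to $1-s/v$.

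Combining the classes gives an orthogonal matrix $O$ with $O\mathbf 1=\mathbf 1$ and $OX=X$, where $X$ is the cluster's covariate matrix. The matrix $\tilde A:=OA/(1-s)$ has unit diagonal and row sums $(1-\alpha_0)/(1-s)=1-\tilde\alpha$.

Thus $\tilde G:=(I-\tilde A)/\tilde\alpha$ has zero diagonal and row sums one. It converges to $G$ as $s\to0$, uniformly over the finitely many possible partitions. Its off-diagonal entries are therefore positive for small $s$. Finally,

$$
\tilde AY=\frac{X\beta_0+O\varepsilon}{1-s},
$$

and $O\varepsilon$ has the same distribution as $\varepsilon$. ∎

**Proof of Corollary 3.1.** A polynomial log density has even degree and a negative leading coefficient. The tail condition excludes degree four or more, leaving only the Gaussian case. If $f_0$ is non-Gaussian, statement 1 follows from Theorem 3.1. If $f_0$ is Gaussian, Proposition 3.1 gives a counterexample. ∎

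### A.3 Proof of Theorem 4.1

Fix any sequence $\boldsymbol G_n\in\mathcal G_n$, and let $\vartheta^0_n=(\theta_0,f_0,\boldsymbol G_n)$.

Truncate the Neumann series for the outcomes after the power $\boldsymbol G_n^q$. Each outcome changes by at most $C\bar\alpha^q$ in $L^1$, and its truncated version depends only on errors within distance $q$. The summands of $\bar\psi_{n,j}$ are bounded and Lipschitz in the outcomes. After truncation, summands whose roots are more than $2(r+q)$ apart are independent, so their average has variance $O(1/n)$.

Letting first $n\to\infty$ and then $q\to\infty$ gives $\bar\psi_{n,j}-m_{n,j}(\vartheta_n^0)=o_P(1)$ for each $j$. Hence $Q_n(\vartheta_n^0)=o_P(1)$. By the triangle inequality and the definition of the estimator,

$$
\sum_j2^{-j}|m_{n,j}(\hat\vartheta_n)-m_{n,j}(\vartheta_n^0)|^2\le4Q_n(\vartheta_n^0)=o_P(1). \tag{A.9}
$$

Suppose that $\hat\alpha_n$ is inconsistent. By (A.9), along a subsequence we can select realized values $\tilde\vartheta_n$ of the estimator that satisfy (3.1) together with $\vartheta_n^0$, and for which $|\tilde\alpha_n-\alpha_0|\ge\epsilon$. By compactness, $(\tilde\theta_n,\tilde f_n)$ converges along a further subsequence. Theorem 3.1 then contradicts the assumption on $f_0$.

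Now impose Assumption 4.1 and suppose that $\hat\beta_n$ is inconsistent. The same selection gives a limit with $\tilde\alpha=\alpha_0$ and $\tilde\beta\ne\beta_0$. As in Section A.1, the limiting neighborhood laws of covariates and outcomes agree along a subsequence.

If all covariates in $N_r(i)$ are within $2\eta$ of $\xi_j$, the Neumann series gives, for every structure,

$$
\Big|\mathbb EY_i-\frac{\xi_j^\top\beta}{1-\alpha}\Big|\le C(\eta+\bar\alpha^r).
$$

Weight the root outcome by a continuous function of the covariates on $N_r(o)$ with values in $[0,1]$. Choose it to equal one when they are all within $\eta$ of $\xi_j$, and zero unless they are all within $2\eta$. Its limiting mean is positive by Assumption 4.1.

By (A.1), the weighted outcomes are uniformly integrable, so their limiting means agree under the two structures. It follows that $|\xi_j^\top(\tilde\beta-\beta_0)|\le C(\eta+\bar\alpha^r)$. Let $\eta\to0$ and $r\to\infty$. Since the $\xi_j$ form a basis, $\tilde\beta=\beta_0$, a contradiction.

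The sequence $\boldsymbol G_n$ was arbitrary, so both conclusions hold uniformly over $\mathcal G_n$. ∎

## References

Benjamini, I. and Schramm, O. (2001). Recurrence of distributional limits of finite planar graphs. *Electronic Journal of Probability* 6.

Blume, L., Brock, W., Durlauf, S. and Jayaraman, R. (2015). Linear social interactions models. *Journal of Political Economy* 123, 444–496.

Boot, T. and Juodis, A. (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

Boucher, V. and Houndetoungan, A. (2025). Estimating peer effects using partial network data. arXiv:2509.08145.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36, 287–314.

Darmois, G. (1953). Analyse générale des liaisons stochastiques. *Revue de l'Institut International de Statistique* 21, 2–8.

de Paula, Á., Rasul, I. and Souza, P. (2025). Identifying network ties from panel data: Theory and an application to tax competition. *Review of Economic Studies* 92.

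Graham, B. and Powell, J. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80, 2105–2152.

Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Hoshino, T. (2026). Network-adjusted GMM estimation under network uncertainty. arXiv:2607.10613.

Járai, A. (2005). *Regularity Properties of Functional Equations in Several Variables*. Springer.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics* 27, 887–906.

Kuczma, M., Choczewski, B. and Ger, R. (1990). *Iterative Functional Equations*. Cambridge University Press.

Lacerda, G., Spirtes, P., Ramsey, J. and Hoyer, P. (2008). Discovering cyclic causal models by independent components analysis. *Proceedings of the Conference on Uncertainty in Artificial Intelligence*.

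Lanne, M., Meitz, M. and Saikkonen, P. (2017). Identification and estimation of non-Gaussian structural vector autoregressions. *Journal of Econometrics* 196, 288–304.

Lewbel, A., Qu, X. and Tang, X. (2023). Social networks with unobserved links. *Journal of Political Economy* 131, 898–946.

Lewbel, A., Qu, X. and Tang, X. (2024). Ignoring measurement errors in social networks. *Econometrics Journal* 27.

Lewbel, A., Qu, X. and Tang, X. (2026). Estimating social network models with link misclassification. arXiv:2509.07343v2.

Lipton, R. and Tarjan, R. (1980). Applications of a planar separator theorem. *SIAM Journal on Computing* 9, 615–627.

Masten, M. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies* 85, 1193–1250.

Niu, Y. and Xu, Z. (2026). Network-adaptive instrumental variables. arXiv:2611.25222.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

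Skitovich, V. (1953). On a property of the normal distribution. *Doklady Akademii Nauk SSSR* 89, 217–219.
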